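# Planning Through a Narrow Link: A Staircase Law for Multi-Timescale Control with Noisy Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many layered control systems only the slow layer sees forecasts, and the fast layer learns about them through an occasional command. We determine how the size of this command limits performance when disturbances and forecast errors are both adversarial. We consider controllable linear dynamics with an invertible state matrix, smooth strongly convex costs, bounded disturbances and forecasts, and deterministic controllers. The slow controller sends $Rk$ nats every $k$ steps. We identify a constant $h>0$, the volume expansion rate of the offline optimality conditions, and show that performance is governed by the integer $J=\lfloor R/h\rfloor$. If $R$ is not a multiple of $h$, the long-horizon minimax per-step regret at mean squared forecast error $E\le 1$ is $\Theta(E^{J/(J+1)})$. The best competitive ratio compatible with a large sensitivity $\beta$ to squared forecast error is $1+\Theta(\beta^{-J})$. Both statements hold for large $k$, up to an additive $O(1/k)$ per step. The bounds are attained by an architecture that transmits one plan at $J$ resolutions.

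## I. INTRODUCTION

Layered controllers tend to keep their knowledge of the future at the top. A grid operator holds the load forecast, while a generator receives a dispatch instruction every few minutes. A robot's planner sees the terrain ahead, while its joint controllers see a short command and the forces acting on them now. In each case a slow layer knows roughly what will happen, a fast layer knows exactly what has happened, and a narrow link joins the two.

Goel, Chen and Wierman [1] proposed deriving such architectures from a single global control problem. For norm costs and an invertible fast input matrix, they gave a design whose cost is at most a plant-dependent multiple of the offline optimal, plus a term proportional to the forecast error. Their fast controller learns nothing about the forecast beyond the slow action. This raises a basic question: how close to the offline optimal can *any* such pair of controllers come, and what must pass between them?

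We answer this question for smooth strongly convex costs, under the assumptions of Section II. One might expect performance to improve steadily with the rate $R$ of the link. Instead, its order changes only at the multiples of one constant $h$.

| Rate | Regret per step at mean squared error $E$ | Competitive ratio at sensitivity $\beta$ |
|---|---|---|
| $0<R<h$ | $\Theta(1)$ | $1+\Theta(1)$ |
| $h<R<2h$ | $\Theta(E^{1/2})$ | $1+\Theta(\beta^{-1})$ |
| $Jh<R<(J+1)h$ | $\Theta(E^{J/(J+1)})$ | $1+\Theta(\beta^{-J})$ |

The table refers to long horizons, $E\le1$ and large $\beta$. It omits an additive term that vanishes as the slow period grows.

### A. Contributions of this paper

First, we identify $h$. It is the largest rate at which the offline optimality conditions expand volume when they are run forward in time. For quadratic costs it equals $-\log|\det A_{\rm cl}|$, where $A_{\rm cl}$ is the LQR closed-loop matrix.

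Second, we prove a hardness result for all deterministic designs, with no restriction on memory or computation (Theorem 1). A command is chosen before the quality of the forecast is known. We show that it must spend almost $h$ nats per step separately on each level of quality for which it is to perform well.

Third, we give a matching design, Multi-resolution Plan Tracking (MPT, Theorem 2). It sends the plan at $J$ resolutions, and each costs about $h$ nats per step however fine it is. Where the forecast is poor, the fast controller falls back on a coarser resolution, and it later recovers the finer ones without a new command. The fast input matrix need not be invertible, and the forecast error need not be known in advance.

### B. Related literature

Matni, Ames and Doyle [2] survey layered multi-rate control. Regret and competitive bounds for controllers that see predictions directly appear in [3]–[5], with untrusted predictions treated in [5]. At the other extreme, the optimal competitive ratio of linear quadratic control without predictions is found in [6], [7]. Data-rate theorems and rate-cost tradeoffs [8]–[10] limit the controller's information about the present state. Here the state is observed perfectly, and only information about the future is limited.

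The closest work is that of Martins, Dahleh and Doyle [11], who extend Bode's integral to disturbances previewed over a finite-capacity channel. Source coding with feedforward [12], [13] and the prophet–follower game of [14] have a similar information pattern. To our knowledge, this literature does not determine how regret at a finite rate depends on adversarial forecast errors.

We borrow several ideas. The entropy estimate in Lemma 3 is in the spirit of [11], and serving several qualities of side information with one message goes back to Heegard and Berger [15]. Our hashes are a variant of tree and trajectory codes [16], [17], selected from a short list by Newman's argument [18]. Lemma 1(b) is a form of Hill's formula [19]. Decay of sensitivities is used in predictive control in [4], and our parameter tuning follows [21].

## II. MODEL

### A. The controllers and the link

We use the control problem of [1]:

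$$
\min_{x,f,s}\ \sum_{t=1}^T c_x(x_t)+c_f(f_t)+c_s(s_t)
\quad\text{s.t.}\quad x_t=Ax_{t-1}+Bf_t+B^ss_t+w_t,\quad x_0=0. \tag{1}
$$

Here $x_t\in\mathbb R^n$. The horizon $T$ is a multiple of $k$, and the slow action $s_t$ is constant on each *slot* of $k$ consecutive steps. We assume throughout:

* $A$ is invertible and $(A,B)$ is controllable. The matrix $B^s$ is arbitrary.
* The costs are $C^2$ and have minimum value zero at the origin. Their Hessians lie between two positive multiples of the identity.
* Disturbances and forecasts satisfy $|w_t|\le1$ and $|\hat w_t|\le1$, and are otherwise arbitrary.

At the start of a slot, the slow controller sees the entire past and the forecasts for that slot. It then chooses one of at most $e^{Rk}$ *commands*. The slow action is a function of the commands so far and the disturbances of earlier slots. The fast action $f_t$ is a function of the commands so far and $w_1,\dots,w_t$. A *design of rate $R$* is any deterministic, measurable choice of these maps. We charge the slow action to the command because a real-valued action could otherwise carry unlimited information.

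Write $OPT$ for the value of (1), $ALG$ for the cost of a design, and

$$E=\frac1T\sum_{t=1}^T|w_t-\hat w_t|^2 .$$

We study the per-step regret $(ALG-OPT)/T$. We also study guarantees of the kind given in [1]:

$$\frac{ALG}{T}\le\alpha\,\frac{OPT}{T}+\beta E+\delta\qquad\text{for all }w,\hat w. \tag{2}$$

We call $\alpha$ the competitive ratio and $\beta$ the sensitivity.

For sequences, $\|\cdot\|$ is the $\ell^2$ norm and $\|\cdot\|_\infty$ is the largest Euclidean norm of an entry. Logarithms are natural. The positive constants $c,C$ may change from line to line. They depend only on the plant, the costs and, where these appear, $R$ and $J$. The dynamics and strong convexity give the first inequality below, and any stabilizing feedback gives the second:

$$c\|w\|^2\le OPT\le CT. \tag{3}$$

### B. The offline optimal and its expansion rate

The *slot problem* is (1) with $T=k$. Its solution is characterized by costates $\lambda_t$, with $\lambda_{k+1}=0$, that satisfy

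$$\nabla c_f(f_t)=-B^\top\lambda_t,\qquad x_t=Ax_{t-1}+Bf_t+d_t,\qquad \nabla c_x(x_t)=\lambda_t-A^\top\lambda_{t+1}. \tag{4}$$

Here $d_t=w_t+B^ss$ and $k\nabla c_s(s)=-(B^s)^\top\sum_t\lambda_t$.

Put $z_t=(x_t,\lambda_{t+1})$. Since $A$ is invertible, (4) can be solved forward, and $z_t$ is a Lipschitz function of $(z_{t-1},d_t)$. So a fast controller that knew $z_0$ and the optimal $s$ exactly would need no predictions. The difficulty is that this recursion is unstable.

The *interval problem* asks for a solution of (4) on $t=1,\dots,\ell$, given the data $(x_0,\lambda_{\ell+1},d)$. For any sequences $x,f$ on the interval, set $Q_t=\nabla^2c_x(x_t)$ and $G_t=\nabla^2c_f(f_t)$. Let $\Gamma$ be the symmetric block tridiagonal matrix with

$$v^\top\Gamma v=\sum_{t=1}^{\ell}\big|Q_t^{-1/2}(v_t-A^\top v_{t+1})\big|^2+\big|G_t^{-1/2}B^\top v_t\big|^2,\qquad v_{\ell+1}=0.$$

In particular $\Gamma_{t,t+1}=-Q_t^{-1}A^\top$. Define

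$$H=\log\det\Gamma+\sum_{t=1}^{\ell}\log\det Q_t-\ell\log|\det A| .$$

Let $H(w)$ be its value along the solution of the slot problem, and set

$$h_k=\frac1k\max_{\|w\|_\infty\le1}H(w),\qquad h=\lim_{k\to\infty}h_k .$$

**Lemma 1.** *The following hold with constants independent of $\ell$ and $k$.*

*(a) We have $cI\preceq\Gamma\preceq CI$. The interval problem has a unique solution, which is $C^1$ in the data, with $\partial\lambda/\partial d=\Gamma^{-1}$. The solutions of the interval and slot problems vanish at zero data and are $C$-Lipschitz in their data, in both $\|\cdot\|$ and $\|\cdot\|_\infty$.*

*(b) For fixed $x_0$ and $d$, the map $\lambda_{\ell+1}\mapsto\lambda_1$ is injective, and its Jacobian determinant has modulus $e^{-H}$. Moreover $c\ell-C\le H\le C\ell$.*

*(c) Cutting an interval in two changes the total $H$ by at most $C$. If two pairs $(x,f)$ take values in a fixed ball and have mean squared distance at most $\tau$, their values of $H$ differ by at most $\omega(\tau)\ell$. Here $\omega$ depends on the ball, is nondecreasing, and tends to zero with $\tau$.*

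*(d) The limit $h$ exists, and $0<h<\infty$.*

*Proof.* (a) Extend $v$ by zero beyond $\ell$. The matrix with block rows $B^\top(A^{-\top})^i$, $0\le i<n$, is injective. Hence $v_t$ is a fixed linear combination of $B^\top v_{t+i}$ and $v_{t+i}-A^\top v_{t+i+1}$ for $0\le i<n$. This gives $\Gamma\succeq cI$, and the upper bound is immediate.

After eliminating $x$ and $f$, (4) says that $\lambda$ is a critical point of

$$\langle\lambda,d\rangle+\lambda_1^\top Ax_0-\sum_t\Big[c_x^*(\lambda_t-A^\top\lambda_{t+1})+c_f^*(-B^\top\lambda_t)\Big],$$

where $c_x^*,c_f^*$ are convex conjugates. The Hessian is $-\Gamma$, so the solution exists, is unique and is $C^1$ in the data. Its variation solves

$$\Gamma\,\dot\lambda=\dot d+(A\dot x_0,0,\dots,0)+(0,\dots,0,Q_\ell^{-1}A^\top\dot\lambda_{\ell+1}).$$

By [20], a positive definite matrix with bounded bandwidth and spectrum in $[c,C]$ has an inverse whose entries decay exponentially away from the diagonal, uniformly in its size. Both Lipschitz bounds follow.

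For the slot problem, replace $d$ by $w$ and subtract the convex term $kc_s^*(-(B^s)^\top\sum_t\lambda_t/k)$. The function stays uniformly strongly concave, which gives the $\ell^2$ bound. In particular $|s-s'|\le C\|w-w'\|/\sqrt k\le C\|w-w'\|_\infty$. The $\ell^\infty$ bound now follows from the interval case.

(b) Injectivity holds because (4) can be solved forward. The Jacobian is $(\Gamma^{-1})_{1\ell}Q_\ell^{-1}A^\top$. Deleting the last block row and first block column of $\Gamma$ leaves a block triangular matrix with diagonal blocks $-Q_t^{-1}A^\top$, $t<\ell$. Jacobi's complementary minor identity then gives the modulus $e^{-H}$. The Jacobian has norm at most $Ce^{-c\ell}$, so $H\ge c\ell-C$. The upper bound follows from (a).

(c) On matrices with spectrum in $[c,C]$, $\log\det$ is $C$-Lipschitz in the trace norm. A cut changes $\Gamma$ by a bounded matrix of rank at most $2n$. Changing $(x,f)$ changes $H$ by at most $C\sum_t(\|Q_t-Q_t'\|+\|G_t-G_t'\|)$. Uniform continuity of the Hessians on the ball and Markov's inequality give $\omega$.

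(d) Take a maximizer for $h_q$ and its costate. For $k\ge q$, concatenate $\lfloor k/q\rfloor$ copies of each and pad with zeros, obtaining $w$ and $\lambda'$. The optimality conditions show that $\lambda'$ is the exact costate for some disturbance $w'$ with $\|w'-w\|^2\le C(k/q+q)$. By (a), the optimal trajectory for $w$ is within squared distance $C(k/q+q)$ of the concatenated trajectories. By (c),

$$\liminf_k h_k\ge h_q-\omega(C/q)-C/q .$$

So the limit exists, and (b) bounds it. ∎

For quadratic costs, $\det\Gamma\prod_t\det Q_t$ equals the determinant of the Hessian of the total cost in $f$, divided by $(\det G)^k$. Dynamic programming factors that determinant as $\prod_t\det(G+B^\top P_tB)$, with Riccati iterates $P_t$. If $P$ is their limit, then

$$h=\log\det(I+G^{-1}B^\top PB)-\log|\det A|=-\log|\det A_{\rm cl}| .$$

For example, a scalar integrator with $B=1$ and equal quadratic weights has $h=\log\frac{3+\sqrt5}{2}$, about $1.39$ bits per step.

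### C. Regret as a tracking error

On each slot, let starred variables denote the solution of the slot problem for the true disturbances, started from the zero state. Thus $z^\star_{t-1}=(0,\lambda^\star_t)$ when $t$ is the first step of a slot. For a feasible trajectory of (1), its *deviation* on slot $r$ is

$$D_r=\sum_{t\in\text{slot }r}|x_t-x_t^\star|^2+|f_t-f_t^\star|^2+|s_t-s_t^\star|^2 .$$

Fix $F$ such that $A+BF$ is stable. Given an estimate $\bar z_{t-1}=(\bar x_{t-1},\bar\lambda_t)$ of $z^\star_{t-1}$, the *tracking law* is

$$f_t=(\nabla c_f)^{-1}(-B^\top\bar\lambda_t)+F(x_{t-1}-\bar x_{t-1}). \tag{5}$$

**Lemma 2.** *(a) Under (5),*

$$\sum_rD_r\le C\sum_t\big(|\bar z_{t-1}-z_{t-1}^\star|^2+|s_t-s_t^\star|^2\big)+CT/k .$$

*(b) Every feasible trajectory, with cost $ALG$, satisfies*

$$c\sum_rD_r-CT/k\ \le\ ALG-OPT\ \le\ C\sum_rD_r+CT/k .$$

*Proof.* (a) The difference $x_t-x_t^\star$ obeys a linear recursion with matrix $A+BF$. Its input is at most $C(|\bar z_{t-1}-z^\star_{t-1}|+|s_t-s_t^\star|)$, plus a bounded term at the first step of each slot. Stability bounds $\|x-x^\star\|$, and (5) then bounds $\|f-f^\star\|$.

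(b) Let $V_r$ be the value of the $r$th slot problem, and expand the cost on that slot around its solution. By the optimality conditions, the linear term telescopes to $(\lambda_1^\star)^\top Ax_{\rm in}$, where $x_{\rm in}$ is the state on entering the slot. The remainder lies between $cD_r$ and $CD_r$.

We have $|\lambda_1^\star|\le C$ and $|x_{\rm in}|\le C+\sqrt{D_{r-1}}$, with $D_0=0$. So the linear term is bounded in modulus by a constant plus an arbitrarily small multiple of $D_{r-1}$. This proves the claim with $\sum_rV_r$ in place of $OPT$.

Applying that claim to the optimal trajectory, and to (5) with exact estimates and $s=s^\star$, gives $|OPT-\sum_rV_r|\le CT/k$. ∎

## III. HARDNESS OF PLANNING THROUGH A NARROW LINK

If the forecast itself could be handed to the fast controller, Lemmas 1 and 2 would give per-step regret $O(E+1/k)$. The following theorem shows that no finite rate attains this.

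**Theorem 1.** *Let $J\ge0$ be an integer and let $R<(J+1)h$. There are $c,C,k_0$ such that every design of rate $R$ with $k\ge k_0$ has the following properties.*

*(i) For every $\varepsilon\in(0,1]$ and every horizon $T\ge2k/\varepsilon$, some instance with $E\le\varepsilon$ has*

$$\frac{ALG-OPT}{T}\ge c\,\varepsilon^{J/(J+1)}-\frac Ck .$$

*(ii) If the design satisfies (2) at some horizon, with $\alpha,\beta\ge1$ and $\delta\ge0$, then*

$$\alpha\ge1+c\,\beta^{-J}-C(\delta+1/k).$$

Part (i) applies even if the designer knows $\varepsilon$.

The proof builds a forecast from $J+1$ independent components of decreasing size. The true disturbance keeps only the first few of them, and the slow controller does not know how many. We first show that accurate tracking of one component takes almost $h$ nats per step, however small that component is.

Below, $\mathrm{Ent}$ is differential entropy and $I$ is mutual information. A *$b$-noise* is a sequence $\eta_1,\dots,\eta_k$ of independent standard Gaussian vectors in $\mathbb R^n$, each conditioned on $|\eta_t|\le b$.

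**Lemma 3.** *For every $\kappa>0$ there are $b,\rho,\varepsilon_0>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $0<a\le\rho$. Let $w=w^\circ+a\eta$ on one slot, where $\eta$ is a $b$-noise and $w^\circ$ is fixed with $\|w^\circ\|_\infty+ab\le1$. Let $M$ be a finite-valued random variable. Suppose that $s$ is a function of $M$, that $(x_t,f_t)$ is a function of $(M,\eta_{\le t})$, and that the deviation satisfies $D\le\varepsilon_0a^2k$ almost surely. Then*

$$I(\eta;M)\ge H(w^\circ)-2\kappa k .$$

*Proof.* Choose $b$ so that $\mathrm{Ent}(\eta_t)\ge\frac n2\log(2\pi e)-\kappa$. Let $\lambda^\circ,s^\circ,\Gamma,Q_t$ belong to the slot solution for $w^\circ$, and put $\nu=\Gamma^{-1}\eta$.

*Step 1: the fast controller can estimate $\nu$.* For $t>n$ and $1\le i\le n$, equation (4) gives

$$B^\top(A^\top)^i\lambda_t^\star=-\nabla c_f(f^\star_{t-i})-\sum_{j=1}^iB^\top(A^\top)^{i-j}\nabla c_x(x^\star_{t-j}).$$

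By controllability and invertibility of $A$, these equations determine $\lambda^\star_t$ by a fixed linear formula. Define $\bar\lambda_t$ by substituting the actual $x,f$ into that formula, and put $\bar\lambda_t=\lambda_t^\circ$ for $t\le n$. Then $\bar\lambda_t$ is a function of $(M,\eta_{<t})$, and

$$\|\bar\lambda-\lambda^\star\|^2\le C(D+a^2b^2).$$

The forcings $d$ for $w$ and $w^\circ$ differ by $a\eta+B^s(s^\star-s^\circ)$, which has sup norm at most $Cab$. Along the segment between them, the matrix of Lemma 1 differs from $\Gamma$ by $o(1)$ in operator norm as $a\to0$, uniformly in $k$ and $w^\circ$. Hence

$$\big\|\lambda^\star-\lambda^\circ-\Gamma^{-1}\big(a\eta+B^s(s^\star-s^\circ)\big)\big\|\le o(1)\,ab\sqrt k .$$

Set $\bar\nu=a^{-1}\big(\bar\lambda-\lambda^\circ-\Gamma^{-1}B^s(s-s^\circ)\big)$. Then $\bar\nu_t$ is a function of $(M,\eta_{<t})$. For any prescribed $\tau>0$, taking $\rho,\varepsilon_0$ small and $k_0$ large gives

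$$\|\bar\nu-\nu\|^2\le\tau k. \tag{6}$$

*Step 2: this estimate lowers the entropy of $\eta$.* Factor $\Gamma^2=U^\top U$ with $U$ block lower triangular, so that $\|U\|,\|U^{-1}\|\le C$. The vector $\zeta=U\nu$ is centered and has covariance at most $I$.

For $t<k$, solve row $t+1$ of $\zeta=U\nu$ for $\nu_{t+1}$ and substitute into row $t$ of $\eta=\Gamma\nu$. This yields

$$\eta_t=Z_t\zeta_{t+1}+(W\nu)_t,\qquad Z_t=-Q_t^{-1}A^\top U_{t+1,t+1}^{-1},$$

where $(W\nu)_t$ involves only $\nu_1,\dots,\nu_t$. The norms of $W$, $Z_t$ and $Z_t^{-1}$ are at most $C$. Since $|\det U|=\det\Gamma$,

$$\sum_{t<k}\log|\det Z_t|\le-H(w^\circ)+C .$$

Let $Y_t=Z_t^{-1}(\eta_t-(W\bar\nu)_t)$. The subtracted term is a function of $(M,\eta_{<t})$, so

$$\mathrm{Ent}(\eta_t\mid M,\eta_{<t})\le\log|\det Z_t|+\mathrm{Ent}(Y_t).$$

By (6), $\big(\sum_{t<k}\mathbb E|Y_t|^2\big)^{1/2}\le\sqrt{n(k-1)}+C\sqrt{\tau k}$. Apply the Gaussian maximum entropy bound to each $Y_t$ and to $\eta_k$, and then Jensen's inequality. We obtain

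$$\mathrm{Ent}(\eta\mid M)\le\tfrac{nk}2\log(2\pi e)-H(w^\circ)+C\sqrt\tau\,k+C .$$

Subtract this from $\mathrm{Ent}(\eta)$, and take $\tau$ small and $k_0$ large. ∎

The next result adds these costs over the components.

**Proposition 1.** *Let $R<(J+1)h$. There are $c,k_0$ such that the following holds for every $k\ge k_0$, every $\theta\in(0,1]$, every design of rate $R$, and every history preceding a slot. There are a level $l\in\{0,\dots,J\}$ and a choice of $w,\hat w$ on the slot with*

$$\|w-\hat w\|_\infty^2\le\theta^{l+1}\qquad\text{and}\qquad D\ge c\,\theta^lk .$$

*Proof.* Choose $\kappa$ with $(J+1)(h-4\kappa)>R$, and take $b,\rho,\varepsilon_0$ from Lemma 3. Decrease $\rho$ so that $u:=(J+1)b\rho\le1$. Let $w^{\max}$ attain $h_k$, let $\eta^0,\dots,\eta^J$ be independent $b$-noises, and put

$$a_i=\rho\,\theta^{i/2},\qquad w^l=(1-u)w^{\max}+\sum_{i=0}^la_i\eta^i\qquad(-1\le l\le J).$$

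All these sequences are admissible and lie within sup distance $2u$ of $w^{\max}$. By Lemma 1, decreasing $\rho$ and increasing $k_0$ ensures that $H(w^l)\ge(h-2\kappa)k$ for every realization.

Present the forecast $\hat w=w^J$, and let $M$ be the resulting command. In *scenario $l$* the true disturbance is $w^l$, so $\|w-\hat w\|^2_\infty\le\theta^{l+1}$. The command is the same random variable in every scenario.

Suppose that $D\le\varepsilon_0a_l^2k$ for every scenario $l$ and every realization. Condition on $\eta^0,\dots,\eta^{l-1}$, and apply Lemma 3 to scenario $l$ with $w^\circ=w^{l-1}$. The chain rule gives

$$Rk\ \ge\ \sum_{l=0}^JI(\eta^l;M\mid\eta^0,\dots,\eta^{l-1})\ \ge\ (J+1)(h-4\kappa)k ,$$

a contradiction. So the claim holds with $c=\varepsilon_0\rho^2$. ∎

*Proof of Theorem 1.* (i) Let $\theta=\varepsilon^{1/(J+1)}$ and $N=T/k$. Apply Proposition 1 slot after slot, and charge $\theta^{l+1}$ to a slot attacked at level $l$. Once the total charge reaches $\varepsilon N/2$, set $w=\hat w=0$ for the remaining slots.

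Each charge lies in $[\varepsilon,1]$, and $\varepsilon N/2\ge1$. So the final total lies in $[\varepsilon N/2,\varepsilon N]$. Hence $E\le\varepsilon$ and

$$\sum_rD_r\ge\frac{ck}{\theta}\cdot\frac{\varepsilon N}2=\frac c2\,\varepsilon^{J/(J+1)}T .$$

Lemma 2(b) completes the proof of (i).

(ii) Attack every slot, and let $l_r$ be the levels. For some constant $c_1\le1$, Lemma 2(b) gives

$$ALG-OPT\ge c_1k\sum_r\theta^{l_r}-CT/k,\qquad\text{while}\qquad ET\le\theta k\sum_r\theta^{l_r}.$$

With $\theta=c_1/(2\beta)$, it follows that $ALG-OPT-\beta ET\ge(c_1/2)\theta^JT-CT/k$. By (2) and (3), the left side is at most $C(\alpha-1)T+\delta T$. ∎

## IV. ARCHITECTURAL DECOMPOSITION ACROSS RESOLUTIONS

The hardness proof suggests an architecture: spend $h$ nats per step on each of $J$ resolutions. The main obstacle is the instability of (4). One forecast error can make the fast controller lose the plan, and it must then recover without help.

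### A. An overview of MPT

We describe one slot. MPT has a parameter $\theta\in\{1/k,2/k,\dots,1\}$ and a window length $q\ge2$, which will depend only on the plant, the costs, $R$ and $J$. Fix checkpoints $0=t_0<\dots<t_m=k$ with gaps in $[q,2q]$, and let $I_j=\{t_{j-1}+1,\dots,t_j\}$. All rounding is coordinatewise and toward zero.

**The slow controller** rounds $\hat w$ to multiples of $1/k$ and solves the slot problem for the result. We call the solution the *plan*, and write $\hat s,\hat d,\hat z$ for its slow action, forcing and states. The applied slow action $s$ is $\hat s$ rounded to multiples of $1/k$.

Let $y_j=\hat z_{t_j}$. By Lemma 1, $|y_j|\le r_0-1$ for a constant $r_0$. Let $\sigma$ be the least positive multiple of $1/k$ with $m\sigma^2\ge\sum_{j=1}^m|y_j|^2$, and set

$$K_j=1+\lfloor|y_j|^2/\sigma^2\rfloor,\qquad\Delta_l=\sigma\theta^{l/2}.$$

Then

$$\sigma\le r_0,\qquad \sum_{j=1}^mK_j\le2m,\qquad|y_j|\le\sigma\sqrt{K_j},\qquad m\sigma^2\le C(\|\hat w\|^2+1). \tag{7}$$

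Each *layer* $l=1,\dots,J$ uses the grid

$$\mathcal Z=\Delta\mathbb Z^{2n}\cap\{|z|\le r_0\},\qquad \Delta=\Delta_l .$$

We omit $l$ when discussing one layer. Let $p_j\in\mathcal Z$ be $y_j$ rounded to this grid. The command contains:

* a header, with $\theta,\sigma,s$, the $K_j$, the integers $\lceil H_j\rceil$ defined below, and $y_0$ rounded to multiples of $1/k$, which we call $g_0$;
* for each layer, the point $p_0$, the index of a sequence of hash functions $\chi_1,\dots,\chi_m$ in an agreed list, and the values $\chi_j(p_j)$.

**The fast controller** observes $d_t=w_t+B^ss$. For the interval problem on $I_j$ with boundary values $x',\lambda$ and forcing $d$, let $\mathcal S_j(x',\lambda,d)$ denote the first costate and last state of the solution. The *mismatch* of a step from $z'=(x',\lambda')$ to $z=(x,\lambda)$ is

$$\mu_j(z',z)=\Delta^{-1}\big|(\lambda',x)-\mathcal S_j(x',\lambda,d)\big| .$$

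At checkpoint $j\ge1$, the fast controller does the following.

1. *Decode.* In each layer, consider the grid paths $z_0=p_0,z_1,\dots,z_j$ that match the transmitted hashes. Choose one minimizing $\sum_{i\le j}\mu_i(z_{i-1},z_i)^2$, and output its endpoint.
2. *Combine.* Set $g^0=0$. For $l=1,\dots,J$, let $g^l$ be the projection of the output of layer $l$ onto the ball of radius $3\sqrt{nK_j}\,\Delta_{l-1}$ about $g^{l-1}$. Put $g_j=g^J$.
3. *Act.* Over the next window, solve (4) forward from $g_j$ with the observed $d_t$. Use the result as $\bar z$ in (5).

The first window starts from $g_0$. The projections ensure that a failed layer cannot move the estimate far from that of the preceding layer.

### B. Performance of MPT

**Theorem 2.** *Let $J\ge0$ be an integer and let $R>Jh$. There are $C,k_0$ such that, for $k\ge k_0$, MPT has rate $R$ and gives the following guarantees for all horizons and instances.*

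*(i) With $\theta$ tuned from the forecast errors of earlier slots,*

$$\frac{ALG-OPT}{T}\le C\Big(E+\frac kT\Big)^{J/(J+1)}+\frac Ck .$$

*(ii) For every $\beta\ge C$, some fixed $\theta$ gives*

$$\frac{ALG}T\le\big(1+C\beta^{-J}\big)\frac{OPT}T+\beta E+\frac Ck .$$

For $Jh<R<(J+1)h$, both bounds match Theorem 1 up to constant factors and the additive $O(1/k)$, with $T\ge2k/\varepsilon$ in part (i). Extra rate between consecutive multiples of $h$ therefore changes only the constants. In (i), the controllers need to know neither $E$ nor $T$.

The exponent has a simple reading. The finest grid costs $\theta^J$ per step. A forecast error large enough to break one layer forces a return to the preceding one, whose squared spacing is larger by a factor $1/\theta$. The regret is thus of order $\theta^J+E/\theta$, and $\theta=E^{1/(J+1)}$ balances the two terms.

### C. Proof of Theorem 2

Until we choose $q$, all constants are independent of it. Fix a layer. Let $\hat\mu_j$ be the mismatch computed with $\hat d$ in place of $d$, and put $\mathcal E_j=\sum_{t\in I_j}|d_t-\hat d_t|^2$. The plan solves each interval problem with forcing $\hat d$, so Lemma 1(a) gives

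$$\hat\mu_j(p_{j-1},p_j)\le C,\qquad|\mu_j-\hat\mu_j|\le C\sqrt{\mathcal E_j}/\Delta .$$

Consequently there is a constant $C_0$ such that, over any range of indices $i$,

$$\sum_i\mu_i(z_{i-1},z_i)^2\le\sum_i\mu_i(p_{i-1},p_i)^2\ \Longrightarrow\ \sum_i\hat\mu_i(z_{i-1},z_i)^2\le C_0\sum_i\Big(1+\frac{\mathcal E_i}{\Delta^2}\Big). \tag{8}$$

Let $H_j$ be the largest value of $H$ over solutions of the interval problem on $I_j$ with forcing $\hat d$ and boundary values of norm at most $(1+\sqrt n)r_0$. The first lemma bounds the number of plausible steps, independently of the grid spacing.

**Lemma 4.** *There is a constant $C_1$ such that, for every $z'\in\mathcal Z$,*

$$\sum_{z\in\mathcal Z}e^{-\hat\mu_j(z',z)^2}\le C_1e^{H_j}.$$

*Moreover, $\sum_jH_j\le k\big(h_k+\omega(C/q)+C/q\big)$.*

*Proof.* Write $z=(x,\lambda)$, and let $S(\lambda)$ be the first component of $\mathcal S_j(x',\lambda,\hat d)$. For fixed $\lambda$, summing the Gaussian factor over $x\in\Delta\mathbb Z^n$ gives at most $C$. Since $S$ is $C$-Lipschitz, we may compare each remaining term with an integral over its grid cube. The sum is then at most

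$$C\Delta^{-n}\int_{|\lambda|\le(1+\sqrt n)r_0}\exp\Big(-\frac{|\lambda'-S(\lambda)|^2}{2\Delta^2}\Big)\,d\lambda .$$

By Lemma 1(b), $S$ is injective, and its Jacobian determinant has modulus at least $e^{-H_j}$ on this ball. A change of variables proves the first claim.

By Lemma 1(a), every solution counted in $H_j$ is uniformly bounded and lies within $\ell^2$ distance $C$ of the plan on $I_j$. By Lemma 1(c), $H_j$ exceeds the plan's value on $I_j$ by at most $\omega(C/q)|I_j|$. The plan's values sum to at most $kh_k+Cm$, and $m\le k/q$. ∎

A *detour* is a grid path $z_a,\dots,z_j$, with $a<j$, such that $z_a=p_a$ and

$$z_i\ne p_i,\qquad\chi_i(z_i)=\chi_i(p_i)\qquad\text{for all }a<i\le j.$$

Call the hashes *good* for the plan if every detour satisfies

$$\sum_{i=a+1}^j\hat\mu_i(z_{i-1},z_i)^2\ \ge\ 2C_0\sum_{i=a+1}^jK_i. \tag{9}$$

We let $\chi_j$ take $N_j=\big\lceil4C_1\exp(\lceil H_j\rceil+2C_0K_j)\big\rceil$ values. The header determines these numbers and the grid.

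**Lemma 5.** *For each header and layer there is a list of at most $C2^mk\log k$ hash sequences such that every plan with that header has a good sequence in the list.*

*Proof.* Fix a plan, and choose the functions $\chi_j$ independently and uniformly at random. Give a detour the weight

$$\exp\sum_{i=a+1}^j\big(2C_0K_i-\hat\mu_i(z_{i-1},z_i)^2\big).$$

Let $\Xi_j$ be the total weight of the detours ending at $j$, with $\Xi_0=0$.

Such a detour either extends one ending at $j-1$ or starts from $p_{j-1}$. Its last point matches the hash of $p_j$ with probability $1/N_j$. If $\Xi_{j-1}\le1$, Lemma 4 gives

$$\mathbb E[\Xi_j\mid\chi_1,\dots,\chi_{j-1}]\le(\Xi_{j-1}+1)\,\frac{C_1e^{H_j+2C_0K_j}}{N_j}\le\frac12 .$$

By Markov's inequality, all the $\Xi_j$ are at most one with probability at least $2^{-m}$. In that event (9) holds.

There are at most $e^{Ck\log k}$ rounded forecasts, and hence at most that many plans. A union bound shows that, with positive probability, a random list of the stated size serves them all. ∎

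The slow controller selects a good sequence for each layer. Call checkpoint $j$ *wrong* in a layer if that layer's output differs from $p_j$.

**Lemma 6.** *In each layer, for every true disturbance,*

$$\sum_{j\ \mathrm{wrong}}K_j\le\frac{2\|d-\hat d\|^2}{\Delta^2}.$$

*Proof.* Suppose $j$ is wrong. Let $a<j$ be the last index at which the minimizing path agrees with $p$. Its remaining segment is a detour. Replacing that segment by the corresponding segment of $p$ gives another path that matches the hashes, so the premise of (8) holds on $a<i\le j$. Combining (8), (9) and $K_i\ge1$ gives

$$\sum_{i=a+1}^jK_i\le\Delta^{-2}\sum_{i=a+1}^j\mathcal E_i .$$

Thus the wrong indices are covered by intervals satisfying this inequality. A minimal subcover covers each index at most twice. Summing over it proves the claim. ∎

**The rate.** By (7), the sequence $(K_j)$ has at most $4^m$ possible values. By Lemma 1(b), $(\lceil H_j\rceil)$ has at most $(Cq)^m$. The rest of the header and the points $p_0$ take $O(\log k)$ nats, because $\Delta_l\ge k^{-1-J/2}$. In each layer, the list index takes $m\log2+O(\log k)$ nats, and the hash values take at most $\sum_jH_j+Cm$.

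By Lemma 4, the logarithm of the number of commands, divided by $k$, is therefore at most

$$Jh_k+J\omega(C/q)+C\,\frac{\log q}q+C\,\frac{\log k}k .$$

Since $R>Jh$, we can fix $q$ so that this is below $R$ for all large $k$. From now on constants may depend on $q$.

**The tracking error.** Fix a checkpoint $j$. If layers $1,\dots,l$ are all right, their projections do nothing. Indeed, the first rounded point has norm at most $\sigma\sqrt{K_j}$, and the rounded points of layers $i-1$ and $i$ differ by at most $2\sqrt{2n}\,\Delta_{i-1}$. It follows that:

* if no layer is wrong, then $|g_j-y_j|^2\le CK_j\Delta_J^2$;
* if $l$ is the first wrong layer, then $|g_j-y_j|^2\le CK_j\Delta_{l-1}^2$.

By (7) and Lemma 6,

$$\sum_{j=1}^m|g_j-y_j|^2\le Cm\Delta_J^2+C\sum_{l=1}^J\frac{\Delta_{l-1}^2}{\Delta_l^2}\|d-\hat d\|^2\le C\theta^Jm\sigma^2+\frac C\theta\|d-\hat d\|^2 .$$

Solving (4) forward for at most $2q$ steps has a bounded Lipschitz constant. So the squared distance between $\bar z$ and $\hat z$ over the window starting at $t_j$ is at most $C(|g_j-y_j|^2+\mathcal E_{j+1})$.

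Write $e=w-\hat w$. The roundings give $\|d-\hat d\|^2\le2\|e\|^2+C/k$. By Lemma 1(a), the squared distance between the plan and the starred solution is at most $C(\|e\|^2+1/k)$. Using (7) and $\theta\ge1/k$, we obtain on each slot

$$\sum_t\big(|\bar z_{t-1}-z^\star_{t-1}|^2+|s-s^\star|^2\big)\le C\Big(\theta^J\|w\|^2+\frac{\|e\|^2}{\theta}+1\Big).$$

Let $w^{(r)}$, $E_r$ and $\theta_r$ be the disturbance, mean squared error and parameter of slot $r$, and let $N=T/k$. Lemma 2 now gives

$$ALG-OPT\le C\sum_{r=1}^N\Big(\theta_r^J\|w^{(r)}\|^2+\frac{kE_r}{\theta_r}\Big)+CN. \tag{10}$$

**Choosing $\theta$.** If $J=0$, take $\theta_r=1$. Both claims then follow from (10), (3) and $E\le4$. Assume now that $J\ge1$.

For (ii), let $C_2$ be the constant in (10) and suppose $\beta\ge C_2$. Take $\theta$ to be the least multiple of $1/k$ that is at least $C_2/\beta$. Then $\theta^J\le C(\beta^{-J}+1/k)$, and (3) and (10) give the claim.

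For (i), put $\gamma=1/(J+1)$, and let $\theta_r$ be the least multiple of $1/k$ that is at least

$$\Big(\frac{4+E_1+\dots+E_{r-1}}{4r}\Big)^{\gamma}.$$

This is at most one because $E_i\le4$. With $\Sigma=4+NE$,

$$\sum_r\theta_r^J\le C\sum_r(\Sigma/r)^{1-\gamma}+CN/k\le C\Sigma^{1-\gamma}N^\gamma+CN/k,$$

$$\sum_r\frac{E_r}{\theta_r}\le(4N)^\gamma\sum_{r:E_r>0}\frac{E_r}{(E_1+\dots+E_r)^\gamma}\le\frac{(4N)^\gamma\,\Sigma^{1-\gamma}}{1-\gamma}.$$

Substitute these bounds into (10), using $\|w^{(r)}\|^2\le k$ and $\Sigma/N=E+4k/T$. This proves (i). ∎

## V. CONCLUDING REMARKS

For smooth strongly convex costs, we have determined the order of the best performance that a predictive slow controller and a prediction-free fast controller can attain over a link of any rate that is not a multiple of $h$. Each additional $h$ nats per step supports one more resolution of the plan. This improves the regret exponent and multiplies the excess competitive ratio by a factor of order $1/\beta$. The multi-resolution architecture is order-optimal among all deterministic designs, so its layering is derived from the global problem, as [1] advocated.

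Several questions remain. At $R=Jh$ exactly, our bounds differ by one step. Our assumptions exclude the norm costs analyzed in [1], as well as singular $A$. Finally, the hash lists are obtained nonconstructively, and the fast controller solves a shortest-path problem on a grid. It would be useful to know how much of the staircase survives when the fast layer must also be computationally simple.

## REFERENCES

[1] G. Goel, N. Chen, and A. Wierman. Thinking fast and slow: Optimization decomposition across timescales. arXiv:1704.07785, 2017.

[2] N. Matni, A. D. Ames, and J. C. Doyle. Towards a theory of control architecture: A quantitative framework for layered multi-rate control. arXiv:2401.15185, 2024.

[3] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman. The power of predictions in online control. arXiv:2006.07569, 2020.

[4] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. *NeurIPS*, 2021.

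[5] T. Li, R. Yang, G. Qu, G. Shi, C. Yu, A. Wierman, and S. Low. Robustness and consistency in linear quadratic control with untrusted predictions. *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

[6] G. Goel and B. Hassibi. Competitive control. *IEEE Trans. Autom. Control*, 2023.

[7] O. Sabag, S. Lale, and B. Hassibi. Optimal competitive-ratio control. arXiv:2206.01782, 2022.

[8] S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Autom. Control*, 2004.

[9] V. Kostina and B. Hassibi. Rate-cost tradeoffs in control. arXiv:1612.02126, 2016.

[10] E. U. Atay, V. Chandrasekaran, and V. Kostina. Rate-cost tradeoffs in nonlinear control. arXiv:2604.20369, 2026.

[11] N. C. Martins, M. A. Dahleh, and J. C. Doyle. Fundamental limitations of disturbance attenuation in the presence of side information. *IEEE Trans. Autom. Control*, 52(1), 2007.

[12] T. Weissman and N. Merhav. On competitive prediction and its relation to rate-distortion theory. *IEEE Trans. Inf. Theory*, 2003.

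[13] R. Venkataramanan and S. S. Pradhan. Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source. *IEEE Trans. Inf. Theory*, 2007.

[14] O. Gossner, P. Hernández, and A. Neyman. Optimal use of communication resources. *Econometrica*, 2006.

[15] C. Heegard and T. Berger. Rate distortion when side information may be absent. *IEEE Trans. Inf. Theory*, 1985.

[16] L. J. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory*, 1996.

[17] R. Ostrovsky, Y. Rabani, and L. J. Schulman. Error-correcting codes for automatic control. *IEEE Trans. Inf. Theory*, 2009.

[18] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.

[19] S. V. Bolotin and D. V. Treschev. Hill's formula. *Russian Math. Surveys*, 2010.

[20] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.

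[21] P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *J. Comput. Syst. Sci.*, 2002.
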